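# When Variational Autoencoders Recover the Sources: Exact Criteria and the Supervised Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theory of variational autoencoders (VAEs) with an auxiliary label compares models that fit the data exactly, have injective decoders with known noise, and use the right number of latent variables. We give a theory of source recovery that needs none of these conditions. The data may come from the sources through any unknown channel, discrete or continuous. We determine exactly which exponential-family sources are recovered by every nearly optimal VAE whose encoder ignores the label. With the right number of latents, the criterion is identifiability of an associated linear problem. With any larger number, it is that the law of each sufficient statistic be indecomposable under convolution. Under the first criterion, and for the standard two-parameter families under the second, the error is linear in the gap of the evidence lower bound. For bounded statistics, the mean squared error is then within a constant factor of that of the best *supervised* estimator. The constant does not depend on the channel, the networks or the latent dimension. When each label changes one source, it does not depend on the number of sources either.

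## 1 INTRODUCTION

A variational autoencoder (Kingma and Welling, 2014) is trained by maximizing an evidence lower bound (ELBO). One would like a high ELBO to mean that its latent variables match those that generated the data.

Khemakhem et al. (2020) gave a setting in which this can be expected, building on nonlinear independent component analysis (ICA) (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). Their sources are independent given a label and follow exponential families. Under their conditions, two models with injective decoders, the same additive noise and the same data distribution have essentially the same sources.

Their experiments suggest considerably more. The ELBO of an imperfectly trained model predicts how well it recovers the sources. The ELBO can be used to choose the latent dimension. The method also works on binary data, although a corrigendum withdrew the proof for that case. Exact identifiability explains none of these observations. Later work treats parts of them under structural assumptions on the decoder (Supplementary Material C).

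We show that recovery is governed by the *prior alone*. For each prior we ask whether a nearly optimal ELBO forces recovery, uniformly over all channels, decoders and encoders. We answer with necessary and sufficient conditions, for both correct and overspecified latent dimension. We then prove a linear error bound, which is the optimal order, and deduce that labels can replace supervision by the true sources at the price of a constant factor. To our knowledge, these criteria and the comparison with supervised estimation are new.

## 2 LIMITS OF EXACT IDENTIFIABILITY

### 2.1 Sources and observations

A label $u\in\{0,\dots,m\}$ has probabilities $w_u>0$. The sources $z\in\mathbb R^n$ have the conditional law

$$p(dz\mid u)=\prod_{i=1}^n \frac{\exp\langle T_i(z_i),\lambda_i(u)\rangle}{Z_i(u)}\,Q_i(dz_i),\tag{1}$$

where each $T_i:\mathbb R\to\mathbb R^k$ is measurable. Write $t_i=T_i(z_i)$ and $t=(t_1,\dots,t_n)$. Let $\nu_i$ be the law of $t_i$ given $u=0$, and let $\nu=\bigotimes_i\nu_i$. We assume throughout:

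- **(A1)** No $\nu_i$ is concentrated on an affine hyperplane.
- **(A2)** The vectors $\lambda(u)-\lambda(0)$ span $\mathbb R^{nk}$.

The first says that the families are minimal. The second is the variability condition of Khemakhem et al. (2020).

The observation is drawn as $x\sim K(\cdot\mid z)$. The *channel* $K$ is any Markov kernel into a standard Borel space that does not depend on $u$. It is *lossless* if $z$ is almost surely a function of $x$, as in noiseless nonlinear ICA.

### 2.2 Identifiability vs recovery

Exact identifiability cannot hold in this generality. Binary data with finitely many labels supply only finitely many probabilities, and the channel is an unknown function. Even a known channel may not determine $z$ from $x$. The natural benchmark is the supervised Bayes risk

$$\mathcal B=\inf_g \mathbb E\,|t-g(x)|^2 ,$$

which is the error attainable with unlimited examples of observations paired with their true sources.

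## 3 A MODEL WITH ARBITRARY DECODER AND LATENT DIMENSION

### 3.1 Definition of the model

A VAE with $r\ge n$ latents $y=(y_1,\dots,y_r)$ consists of:

- a prior $\tilde p(dy\mid u)$ of the form (1), with the same $k$ and arbitrary $\tilde T_j,\tilde\lambda_j,\tilde Q_j$;
- a decoder kernel $\tilde K(dx\mid y)$;
- an encoder kernel $q(dy\mid x,u)$.

We assume nothing beyond measurability, and write $\tilde t_j=\tilde T_j(y_j)$. The encoder is *blind* if it does not depend on $u$, a choice also studied by Kim et al. (2023). The label is then used only by the prior.

### 3.2 Estimation by VAE

Let $P$ be the law of $(u,z,x,y)$ obtained by encoding the data. Define

$$G=\mathrm{KL}\big(P(u,x,y)\,\big\|\,w_u\,\tilde p(dy\mid u)\tilde K(dx\mid y)\big),\qquad \eta=G+I(u;z\mid x)+I(u;y\mid x).$$

When densities exist and the expectations are finite, $G=\mathbb E\log p(x\mid u)-\mathrm{ELBO}$. Training therefore minimizes $G$. The second term of $\eta$ is the label information destroyed by the channel, and it vanishes for lossless channels. The third vanishes for blind encoders.

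### 3.3 Recovery results

Informally, our main inequality is

$$\text{source recovery error}\ \le\ C\,\eta ,$$

with $C$ depending only on the law of $(u,z)$. For a blind VAE whose ELBO is as high as that of the true model, $\eta$ is at most a constant times $\mathcal B$.

### 3.4 Interpretation as nonlinear ICA

Under (A2), $t$ is an affine function of the log-likelihood ratios between labels. Under a factorial prior, those ratios are sums with one independent term per latent. A good VAE thus writes each $t_i$, approximately, as a sum of independent random vectors. It separates the sources when only one summand matters.

This links nonlinear ICA to the arithmetic of probability laws (Linnik and Ostrovskii, 1977). Its quantitative form resembles the theorem of Friedgut, Kalai and Naor (2002), by which a weighted sum of random signs that stays near $\{-1,1\}$ essentially depends on one sign. Here a curve takes the place of $\{-1,1\}$.

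## 4 RECOVERY THEORY

All proofs are in Supplementary Material A and B.

**Notations.** Let $L(a)=\min(1,|a|^2)$ and $\omega(z)=\min_uP(u\mid z)>0$. With $\sigma$ ranging over injections $\{1,\dots,n\}\to\{1,\dots,r\}$, define

$$\mathcal E=\min_\sigma\sum_i\inf_{\psi\ \mathrm{affine}}\mathbb E\big[\omega(z)\,L\big(t_i-\psi(\tilde t_{\sigma(i)})\big)\big],\qquad 
\mathcal M=\min_\sigma\sum_i\mathbb E\,\big|t_i-\mathbb E[t_i\mid y_{\sigma(i)}]\big|^2 .$$

Thus $\mathcal E\to0$ means that each $t_i$ is approximated in probability by an affine function of the statistic of its own latent. This is the approximate form of the relation $\sim_P$ of Khemakhem et al. (2020).

If $T$ is bounded, then $\omega$ is bounded below. Projecting $\psi$ onto a ball containing the range of $T_i$ then gives $\mathcal M\le C\mathcal E$. Unless stated otherwise, constants $C$ depend only on the law of $(u,z)$ and its representation (1).

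**Definition 1.** The sources are *recoverable with $r$ latents* if $\mathcal E\to0$ along every sequence of channels and VAEs with $r$ latents for which $\eta\to0$.

### 4.1 Correct latent dimension

A *block permutation* is an invertible matrix with one nonzero $k\times k$ block in each block row and block column.

**Theorem 1.** *The following are equivalent:*

1. *The sources are recoverable with $n$ latents.*
2. *There is a $C$ such that $\mathcal E\le C\eta$ for every channel and every VAE with $n$ latents.*
3. *If $W$ is invertible and the $n$ consecutive $k$-blocks of $Wt$ are independent under $\nu$, then $W$ is a block permutation.*

*If (3) fails, every lossless channel admits a blind VAE with $n$ latents, $G=0$ and $\mathcal E>0$.*

Condition (3) concerns a linear problem and is mild.

**Proposition 1.** *For $k=1$, condition (3) holds if and only if at most one $\nu_i$ is Gaussian. For $k\ge2$, it holds if each $z_i$ takes values in an open interval on which it has a positive density, $T_i$ is $C^1$ there, and $\nu_i$ gives no mass to any hyperplane.*

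### 4.2 Overspecified latent dimension

A law is *indecomposable* if it is not the convolution of two laws neither of which is a point mass.

**Theorem 2.** *The following are equivalent:*

1. *The sources are recoverable with $r$ latents for some $r>n$.*
2. *$\mathcal E\to0$ whenever $\eta\to0$, even if $r\ge n$ varies along the sequence.*
3. *Every $\nu_i$ is indecomposable.*

*If (3) fails, then for every $r>n$, every lossless channel admits a blind VAE with $G=0$ and $\mathcal E>0$.*

For a rate we use the geometry of the support.

**Definition 2.** A closed set $\Gamma\subset\mathbb R^k$ is *curved* if:

- **(C1)** There are $p_1,p_2\in\Gamma$ and distinct lines $\Lambda_1,\Lambda_2$ through the origin such that the direction of a chord of $\Gamma$ tends to $\Lambda_a$ as both endpoints tend to $p_a$.
- **(C2)** If $\operatorname{dist}(p+b_N,\Gamma)\to0$ for every $p\in\Gamma$, then $b_N\to0$.

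**Theorem 3.** *If every $\nu_i$ is indecomposable and has curved support, there is a $C$ such that $\mathcal E\le C\eta$ for every channel, every $r\ge n$ and every VAE.*

**Proposition 2.** *A non-atomic $\nu_i$ is indecomposable and has curved support in each of these cases:*

1. *$k=2$, and $\nu_i$ is carried by the boundary of a closed convex set whose boundary contains no segment;*
2. *$k\ge2$ and $T_i(z)=(z,z^2,\dots,z^k)$.*

The first case includes the two-parameter Gaussian, gamma, beta, inverse Gaussian and von Mises families, and their truncations.

### 4.3 Comparison with supervised estimation

The *reference VAE* has the true prior, the true channel as decoder, and the blind encoder $P(z\mid x)$. Extra latents, if any, are independent noise. Call a VAE *$\varepsilon$-optimal* if it is blind and $G\le G_{\rm ref}+\varepsilon$. A maximizer of the ELBO over any class of blind VAEs containing the reference is $0$-optimal.

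**Theorem 4.** *Assume either that $r=n$ and the conditions of Theorem 1 hold, or that the hypotheses of Theorem 3 hold. Then for every channel, every $\varepsilon$-optimal VAE satisfies $\mathcal E\le C(\mathcal B+\varepsilon)$. If $T$ is bounded, then*

$$\mathcal B\ \le\ \mathcal M\ \le\ C(\mathcal B+\varepsilon).\tag{2}$$

The linear dependence on $\varepsilon$ in (2) cannot be improved (Supplementary Material B.6).

In general, our constant may grow quickly with $n$. It does not when each label changes a single source.

**Theorem 5.** *Fix $k+1$ distributions $\mu_0,\dots,\mu_k$ of one source that satisfy (A1), (A2) and the hypotheses of Theorem 3, with bounded statistic. Consider $n$ sources with these labels:*

- *label $0$ has probability $1/2$, and all sources follow $\mu_0$;*
- *label $(i,a)$, for $1\le i\le n$ and $1\le a\le k$, has probability $1/(2nk)$; source $i$ follows $\mu_a$ and the others follow $\mu_0$.*

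*Then for every $n$, every $r\ge n$ and every channel, every $\varepsilon$-optimal VAE satisfies*

$$\mathcal B\le\mathcal M\le C(\mathcal B+n\varepsilon),$$

*where $C$ depends only on the one-source family.*

## 5 EXAMPLES

### 5.1 Standard priors

The table assumes $n\ge2$ and (A2).

| Sources | $T_i(z)$ | $r=n$ | $r>n$ |
|---|---|---|---|
| Gaussian, mean modulated | $z$ | fails | fails |
| Gaussian, variance modulated | $z^2$ | linear rate | fails |
| Laplace, scale modulated | $\lvert z\rvert$ | linear rate | fails |
| Gaussian, both modulated | $(z,z^2)$ | linear rate | linear rate |

The last three rows are the priors simulated by Khemakhem et al. (2020). All three are identifiable in their sense, yet one spare latent destroys the guarantee for two of them, because gamma laws are decomposable. For instance, a Laplace source can be written as $z=\operatorname{sign}(y_1)(y_1^2+y_2^2)$ with two variance-modulated Gaussian latents. For a lossless channel, this split costs nothing in the ELBO.

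The dividing line is not simply $k=1$ against $k\ge2$. The density proportional to $z^2e^{-z^2/2}$ is indecomposable (Lukacs, 1970), so its tilts by $T(z)=z$ are recoverable for every $r$. On the other hand, $T(z)=(z,\sin z)$ with $z$ exponential is decomposable, since the quotient and remainder of $z$ modulo $2\pi$ are independent.

### 5.2 Binary observations

**Corollary 1.** *Assume the hypotheses of Theorem 4, with $z$ compactly supported and $T$ bounded and Lipschitz. Given $z$, let $x\in\{0,1\}^d$ have independent coordinates with mean vector $f(z)$, where on the support*

$$c_1|z-z'|^2\le d^{-1}|f(z)-f(z')|^2\le c_2|z-z'|^2,\qquad c_1>0 .$$

*Then every $\varepsilon$-optimal VAE satisfies $\mathcal M\le C(1/d+\varepsilon)$, where $C$ also depends on $c_1,c_2$.*

This gives a guarantee for nonlinear ICA with binary data from only $nk+1$ labels. It places no condition on the learned decoder.

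## 6 CONCLUSION

Whether a high ELBO forces a blind VAE to recover the sources is decided by the laws of their sufficient statistics. With the right latent dimension, linear identifiability is the criterion. With spare latents, it is indecomposability. Under the hypotheses of Theorem 4, the channel affects the guarantee only through the error that a supervised estimator would also make.

Several limits remain. The results concern the population ELBO, so sampling error, optimization error and restrictions on the encoder all enter through $\varepsilon$. The constants come from compactness and are not explicit. For unbounded statistics, the linear bound is for the weighted, truncated error $\mathcal E$. For $r>n$, we do not determine the rate for indecomposable laws whose support is not curved.

---

# Supplementary Material

## A LEMMAS

We use three standard facts.

**(F1)** Let $h^2(P,R)=\int(\sqrt{dP}-\sqrt{dR})^2$. Then $h^2\le \mathrm{KL}$, total variation is at most $h$, and $\mathbb E_P\varphi\le2\mathbb E_R\varphi+2h^2$ for $0\le\varphi\le1$.

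**(F2)** If $X_N,Y_N$ are independent and $X_N+Y_N$ is tight, there are constants $c_N$ such that $X_N-c_N$ and $Y_N+c_N$ are tight (Parthasarathy, 1967, Theorem III.2.2). By induction, this extends to any fixed number of summands.

**(F3)** If $\xi_N$ converges in law, and its distance to some hyperplane $H_N$ tends to zero in probability, then the limit is concentrated on a hyperplane. To see this, pass to a subsequence along which the unit normals and offsets converge. By (A1) and independence, no product of the $\nu_i$ is concentrated on a hyperplane.

### A.1 Reduction to sums of independent vectors

Let $\ell_u(t)$ be the log-likelihood ratio of label $u$ to label $0$. It is affine in $t$, with linear part $\lambda(u)-\lambda(0)$. By (A2), we may number the labels so that $(\ell_1,\dots,\ell_{nk})$ is an affine bijection of $\mathbb R^{nk}$. Put

$$v(t)=\min_{0\le u\le nk}e^{\ell_u(t)}\in(0,1].$$

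**Definition 3.** A *$\zeta$-approximation* consists of a random vector $t\in\mathbb R^{nk}$, mutually independent vectors $\tilde t_1,\dots,\tilde t_r\in\mathbb R^k$ on the same space, and affine functions $a_{uj}$ of $\tilde t_j$, for $0\le u\le nk$, with $a_{0j}=0$ and $\mathbb Ee^{a_{uj}}=1$. Defining $S$ by $\ell_u(S)=\sum_ja_{uj}$, we require

$$h^2(\operatorname{law}t,\nu)\le\zeta,\qquad \mathbb E\big[(v(t)+v(S))\,L(t-S)\big]\le\zeta .\tag{3}$$

Its error $\mathcal E'$ is defined like $\mathcal E$, with $v(t)$ in place of $\omega$.

Note that $S=\sum_jS_j$, where $S_j$ is affine in $\tilde t_j$. Since $v$ is positive and continuous, $\zeta\to0$ implies that $t-S\to0$ in probability and $S\to\nu$ in law.

**Lemma 1.** *Every channel and VAE give a $C\eta$-approximation with $\mathcal E\le C(\mathcal E'+\eta)$.*

*Proof.* Let $P_u$ be the law of $(z,x,y)$ given $u$, and define

$$P'_u=p(dz\mid u)\,K(dx\mid z)\,P(dy\mid x),\qquad R_u=\tilde p(dy\mid u)\,\tilde K(dx\mid y)\,P(dz\mid x).$$

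Put $\eta_u=\mathrm{KL}(P_u\|P'_u)+\mathrm{KL}(P_u\|R_u)$. Under $P$, the variables $z$ and $y$ are independent given $(x,u)$. By the chain rule, the first divergence averages to $I(u;y\mid x)$ and the second to $G+I(u;z\mid x)$. Hence $\sum_uw_u\eta_u=\eta$, and $h^2(P'_u,R_u)\le2\eta_u$.

We work under $R_0$. There the $\tilde t_j$ are independent and $h^2(\operatorname{law}t,\nu)\le\eta_0$. We have $dP'_u/dP'_0=e^{\ell_u(t)}$ and $dR_u/dR_0=e^{A_u}$, where $A_u=\sum_ja_{uj}$ and $a_{uj}$ is the prior log-likelihood ratio of $y_j$. Therefore

$$(e^{A_u/2}-e^{\ell_u/2})\sqrt{dR_0}=\big(\sqrt{dR_u}-\sqrt{dP'_u}\big)+e^{\ell_u/2}\big(\sqrt{dP'_0}-\sqrt{dR_0}\big).$$

Divide by $\max(1,e^{\ell_u/2})$, square and integrate. The right side contributes at most $4(\eta_u+\eta_0)$. For the left side, with an absolute $c>0$,

$$\frac{(e^{A/2}-e^{\ell/2})^2}{\max(1,e^\ell)}=\frac{e^{\max(A,\ell)}(1-e^{-|A-\ell|/2})^2}{\max(1,e^\ell)}\ge c\,\min(1,e^{\max(A,\ell)})\,L(A-\ell).$$

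For $u\le nk$ we have $A_u=\ell_u(S)$, so the minimum on the right is at least $\max(v(t),v(S))$. Summing over these $u$ gives (3) with $\zeta=C\eta$.

Finally, let $0\le\varphi(z,y)\le1$ and $P'=\sum_uw_uP'_u$. Since $\omega\,dP'/dP'_0=\min_uw_ue^{\ell_u}\le v$, two uses of (F1) give

$$\mathbb E_P[\omega\varphi]\le2\mathbb E_{P'_0}[v\varphi]+C\eta\le4\mathbb E_{R_0}[v\varphi]+C\eta .\qquad\square$$

**Lemma 2.** *Suppose $\sum_{j=1}^rB_j\tau_j$ has law $\nu$, where the $\tau_j\in\mathbb R^k$ are independent and the $B_j$ are matrices. Suppose that, for some $i$, at least two summands have non-constant $i$-th block. Then every lossless channel admits a blind VAE with $r$ latents, $\eta=0$ and $\mathcal E>0$.*

*Proof.* Take independent uniform $y_j$ and measurable $\tilde T_j$ such that $\tilde t_j$ is distributed as $\tau_j$. Set $t=\sum_jB_j\tilde t_j$, draw $z$ from $P(z\mid t,u=0)$, and draw $x$ from $K$. Tilt this joint law by $e^{\ell_u(t)}$ to define the law given $u$.

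Then $(z,x)$ has its true law, and $y$ has a factorial exponential-family law with $\tilde\lambda_j(u)=B_j^\top(\lambda(u)-\lambda(0))$. The tilt is a function of $y$, so the law of $x$ given $y$ does not depend on $u$. Take it as decoder. The tilt is also a function of $x$, so the law of $y$ given $x$ does not depend on $u$. Take it as encoder. This gives $\eta=0$.

If $\mathcal E$ were zero, then $t_i$ would almost surely be a function of a single $y_j$. This is impossible, since given $u=0$ it is a sum of independent terms, at least two of them non-constant. $\square$

### A.2 Curved sets detect translations

**Lemma 3.** *Let $\Gamma$ be curved and $F(\xi)=\min(1,\operatorname{dist}(\xi,\Gamma)^2)$. There are $p_1,\dots,p_s\in\Gamma$ and $\rho,C>0$ such that, for all $\xi_a$ with $|\xi_a-p_a|<\rho$ and all $b\in\mathbb R^k$,*

$$L(b)\le C\sum_{a=1}^s\big(F(\xi_a)+F(\xi_a+b)\big).$$

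*Proof.* Take $p_1,p_2$ from (C1), and let $\Pi_a$ be the orthogonal projection onto $\Lambda_a^\perp$. There is $\kappa>0$ with $|\Pi_1b|+|\Pi_2b|\ge\kappa|b|$. Choose $\rho_1\le1/2$ so that $|\Pi_a(q-q')|\le\frac\kappa4|q-q'|$ for all $q,q'\in\Gamma$ within $4\rho_1$ of $p_a$.

Suppose $|b|\le\rho_1$ and $|\xi_a-p_a|<\rho_1$. Let $q,q'$ be nearest points of $\Gamma$ to $\xi_a$ and $\xi_a+b$. Both lie within $4\rho_1$ of $p_a$. Also $|q'-q-b|\le D_a$, where $D_a=\sqrt{F(\xi_a)}+\sqrt{F(\xi_a+b)}$. Thus

$$|\Pi_ab|\le D_a+\tfrac\kappa4(|b|+D_a).$$

Summing over $a=1,2$ gives $|b|\le C(D_1+D_2)$.

For larger $b$, there are $p_3,\dots,p_s\in\Gamma$ and $c>0$ with $\max_a\operatorname{dist}(p_a+b,\Gamma)\ge c$ whenever $|b|>\rho_1$. Otherwise we could choose $|b_N|>\rho_1$ moving the first $N$ points of a dense sequence in $\Gamma$ to within $1/N$ of $\Gamma$, contradicting (C2). Take $\rho=\min(\rho_1,c/2)$. $\square$

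## B PROOFS

By Lemma 1, it suffices to prove the upper bounds in Theorems 1–3 for $\zeta$-approximations. We suppress the index $N$ of a sequence and pass to subsequences freely.

If no bound $\mathcal E'\le C\zeta$ holds, there is a sequence with $\mathcal E'>N\zeta$. Along it $\zeta\to0$, because $\mathcal E'\le n$. So a linear bound follows once every sequence with $\zeta\to0$ has a subsequence on which $\mathcal E'=O(\zeta)$.

### B.1 Proof of Theorem 1

#### B.1.1 Main steps of the proof

With $n$ latents, the learned statistics are approximately a linear image of $t$. Compactness shows that the matrix is near a block permutation. Testing independence against smooth functions then bounds its off-diagonal part by $C\sqrt\zeta$.

#### B.1.2 Proof

Clearly (2) implies (1). If (3) fails for $W$, write $t=W^{-1}\tau$. Some block row of $W^{-1}$ has two nonzero blocks, and no nonzero linear function of $\tau$ is constant. Lemma 2 then proves the last assertion, so (1) implies (3). Now assume (3) and let $\zeta\to0$.

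**Step I.** Each $S_j$ lies in an affine subspace of dimension $k$. By (F2), we can write $S=\sum_jB_j\tau_j+c$, where $B_j$ has $k$ orthonormal columns, $\tau_j$ is affine in $\tilde t_j$ and tight, and $c$ is bounded.

Pass to a limit. The limit of $B=(B_1,\dots,B_n)$ is invertible, since $\nu$ lies on no hyperplane. The limits of the $\tau_j$ are independent, so by (3) the limit of $B$ is a block permutation. After relabelling the latents and changing each $\tau_j$ affinely, we obtain

$$\tau=(I+\Delta)S,$$

where $\Delta$ has zero diagonal blocks and $\Delta\to0$.

For fixed $\Phi\in C_c^\infty(\mathbb R^{nk})$, we have $|\Phi((I+\Delta)S)-\Phi((I+\Delta)t)|\le C_\Phi\sqrt{L(t-S)}$. The left side vanishes unless $t$ or $S$ lies in a fixed ball, on which $v$ is bounded below. By the two bounds in Definition 3,

$$\mathbb E\Phi(\tau)=\int\Phi((I+\Delta)t)\,d\nu+O(\sqrt\zeta).\tag{4}$$

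**Step II.** Fix $i\ne j$. Take $\varphi,\psi,\chi\in C_c^\infty(\mathbb R^k)$ with $\int\varphi\,d\nu_i=\int\psi\,d\nu_j=0$ and $\int\chi\,d\nu_l>0$ for all $l$. Put

$$\alpha_i(\varphi)=\int\nabla\varphi\,d\nu_i,\qquad\beta_i(\varphi)=\int t_i\,\varphi\,d\nu_i .$$

Apply (4) to $\varphi(t_i)\prod_{l\ne i}\chi(t_l)$. By independence of the $\tau_l$, this gives $\mathbb E\varphi(\tau_i)=O(|\Delta|+\sqrt\zeta)$. The same holds for $\mathbb E\psi(\tau_j)$.

Now take $\Phi=\varphi(t_i)\psi(t_j)\prod_{l\ne i,j}\chi(t_l)$. The left side of (4) factorizes and is $O(|\Delta|^2+\zeta)$. Expand the right side to first order in $\Delta$. Every term vanishes except those involving both $i$ and $j$. Hence

$$\alpha_i(\varphi)^\top\Delta_{ij}\,\beta_j(\psi)+\alpha_j(\psi)^\top\Delta_{ji}\,\beta_i(\varphi)=O(|\Delta|^2+\sqrt\zeta).\tag{5}$$

**Step III.** We show that the linear forms in (5) determine $\Delta$. Suppose $a^\top\alpha_i+b^\top\beta_i$ vanishes on all mean-zero $\varphi$. Then, for some constant $c$ and in the sense of distributions,

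$$a\cdot\nabla\nu_i=(b\cdot t_i+c)\,\nu_i .$$

If $a=0$, then $b=0$ by (A1). If $a\neq0$, choose linear coordinates $(\xi,\xi')$ with $a\cdot\nabla=\partial_\xi$, and write $b\cdot t_i=b_1\xi+b'\cdot\xi'$. Solving the equation gives

$$\nu_i=\exp\big(b_1\xi^2/2+\xi(b'\cdot\xi'+c)\big)\,d\xi\,\mu(d\xi')$$

for some measure $\mu$. Finite mass forces $b_1<0$. So $b\ne0$, and $\xi+b'\cdot\xi'/b_1$ is Gaussian and independent of $\xi'$. We then say that $\nu_i$ has a *Gaussian factor*.

It follows that $\alpha_i$ and $\beta_i$ are each onto $\mathbb R^k$, and that $(\alpha_i,\beta_i)$ is onto $\mathbb R^{2k}$ unless $\nu_i$ has a Gaussian factor. At most one $\nu_i$ has such a factor, since rotating two standardized Gaussian factors would contradict condition (3).

In each pair we may therefore assume that $(\alpha_i,\beta_i)$ is onto. If the left side of (5) vanishes for all $\varphi,\psi$, taking $\beta_i=0$ gives $\Delta_{ij}=0$, and taking $\alpha_i=0$ gives $\Delta_{ji}=0$. Finitely many test functions thus give $|\Delta|\le C(|\Delta|^2+\sqrt\zeta)$. Since $\Delta\to0$, we get $|\Delta|=O(\sqrt\zeta)$.

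**Step IV.** We have $t-\tau=(I+\Delta)(t-S)-\Delta t$. By Definition 3 and (F1),

$$\mathbb E[v(t)L(t-\tau)]\le C\zeta+C|\Delta|^2\int v(t)|t|^2d\nu .$$

The integral is finite. Indeed, with $u$ ranging over $0,\dots,nk$, we have $v\le e^{-\max_u|\ell_u|}\sum_ue^{\ell_u}$, $|t|\le C(1+\max_u|\ell_u|)$ and $\int e^{\ell_u}d\nu=1$. Hence $\mathcal E'=O(\zeta)$. $\square$

### B.2 Proof of Proposition 1

This is essentially the known uniqueness of linear ICA and independent subspace analysis (Comon, 1994; Gutch and Theis, 2012). We include a proof.

Two Gaussian sources with $k=1$ can be rotated, which gives necessity. For sufficiency, call $\nu_i$ *reducible* if it is a nontrivial product in some linear coordinates. This is impossible for $k=1$.

It is also impossible under the hypotheses for $k\ge2$. Otherwise two nonzero forms $a\cdot T_i$ and $b\cdot T_i$ would be independent and non-atomic. On some interval, $a\cdot T_i$ is strictly monotone. So $b\cdot T_i=g(a\cdot T_i)$ with positive probability for some measurable $g$, contradicting Fubini's theorem.

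In both cases, then, no $\nu_i$ is reducible and at most one has a Gaussian factor. These properties, and independence of linear blocks, are invariant under exponential tilting. Tilt to an interior point of the convex hull of the $\lambda(u)-\lambda(0)$, so that the Laplace transform is finite near zero. After centring and whitening the blocks, $W$ is orthogonal.

Let $E_i$ be the $i$-th coordinate block, and let $\Pi_j$ project onto the row space of the $j$-th block row of $W$. The Hessian $H(\theta)$ of the log-Laplace transform is block diagonal for both decompositions, so it commutes with every $\Pi_j$.

For $\theta\in E_i$, the range of $H(\theta)-I$ lies in $E_i$. If $\nu_i$ has no Gaussian factor, these ranges span $E_i$. Otherwise $H(\theta)a=a$ for some unit $a\in E_i$ and all small $\theta\in E_i$, and integration exhibits a Gaussian factor.

Hence $E_i=\bigoplus_j\Pi_jE_i$. The corresponding components of $t_i$ are independent, so only one is nonzero, and $E_i$ is the range of some $\Pi_j$. The remaining block, if any, is the orthogonal complement of the others. $\square$

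### B.3 Proof of Theorem 2

Clearly (2) implies (1). If $\nu_i$ is decomposable, write $t_i$ as a sum of two non-constant independent vectors. Lemma 2, padded with zero summands, proves the last assertion. So (1) implies (3). Now assume (3) and let $\zeta\to0$, with $r$ arbitrary.

**Step I.** Fix $i$ and let $S_{ij}$ be the $i$-th block of $S_j$. For $J\subset\{1,\dots,r\}$ put

$$D(J)=\inf_c\Big(\mathbb E\,L\Big(\sum_{j\in J}S_{ij}-c\Big)\Big)^{1/2}.$$

This is subadditive on disjoint sets. We claim that $\delta=\max_J\min(D(J),D(J^c))$ tends to zero. Along any sequence of sets $J$, (F2) gives a subsequence on which the two shifted partial sums converge in law. The limits have convolution $\nu_i$, so one is a point mass, and the corresponding $D$ tends to zero.

**Step II.** Since $\nu_i$ is not a point mass, $D(\{1,\dots,r\})$ stays bounded away from zero. Let $j$ be the least index with $D(\{1,\dots,j\})>\delta$. Then $D(\{1,\dots,j-1\})\le\delta$ by minimality, and $D(\{j+1,\dots,r\})\le\delta$ by the definition of $\delta$. So there are constants $c$ with

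$$Y:=\sum_{l\ne j}S_{il}-c\to0,\qquad t_i-X\to0,\quad\text{where }X:=S_{ij}+c,\tag{6}$$

both in probability. Set $\sigma(i)=j$.

**Step III.** Suppose $\sigma(i)=\sigma(i')$ along a subsequence, with $i\neq i'$. Then $(t_i,t_{i'})$ approaches affine subspaces of $\mathbb R^{2k}$ of dimension at most $k$, contradicting (F3). So $\sigma$ is eventually injective, and $\mathcal E'\to0$. $\square$

### B.4 Proof of Theorem 3

#### B.4.1 Main steps of the proof

In (6), the sum $X+Y$ must stay near the support $\Gamma$ of $\nu_i$. Since $Y$ is independent of $X$, a change in $Y$ translates all of $\Gamma$ at once. By Lemma 3, this has a quadratic cost.

#### B.4.2 Proof

**Step I.** Let $\zeta\to0$, fix $i$, and take $j,X,Y$ from (6). Put

$$V'=\min_ue^{a_{uj}},\qquad M'=\sum_ue^{a_{uj}},$$

and define $V'',M''$ in the same way from $\sum_{l\ne j}a_{ul}$. Then $(X,V',M')$ is independent of $(Y,V'',M'')$. We have $V',V''\le1$, $\mathbb EM'=\mathbb EM''=nk+1$, and

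$$V'V''\le v(S)\le\min(V'M'',\,V''M').\tag{7}$$

Since $S$ is tight, $V'$ and $V''$ are bounded away from zero in probability.

**Step II.** Take $F,p_a,\rho$ from Lemma 3. We have $F(X+Y)\le L(t-S)+\mathbf 1\{t_i\notin\Gamma\}$, and the last event has probability at most $\zeta$. Define $g(b)=\mathbb E[V'F(X+b)]$. By Definition 3, (7) and independence,

$$\mathbb E[V''g(Y)]\le2\zeta .\tag{8}$$

Recall that $Y\to0$, that $X\to\nu_i$ in law, and that $p_a\in\Gamma$. So for a small fixed $\gamma>0$, each of the events

$$\{|Y|<\rho/2,\ V''\ge\gamma\},\qquad \Omega_a=\{|X-p_a|<\rho/2,\ V'\ge\gamma\}$$

eventually has probability at least $\gamma$. By (8) and the first event, there is a deterministic $b_0$ with $|b_0|<\rho/2$ and $g(b_0)\le2\zeta/\gamma^2$.

**Step III.** Apply Lemma 3 with translation $b-b_0$ and $\xi_a=X^{(a)}+b_0$, where $X^{(a)}$ has the law of $X$ given $\Omega_a$. Taking expectations,

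$$L(b-b_0)\le C\gamma^{-2}\big(g(b_0)+g(b)\big)\qquad\text{for every }b .$$

Substitute $b=Y$, multiply by $V''$ and use (8). This gives $\mathbb E[V''L(Y-b_0)]=O(\zeta)$. By (7) and independence, $\mathbb E[v(S)L(Y-b_0)]=O(\zeta)$. Together with Definition 3, this yields

$$\mathbb E[v(S)\,L(t_i-X-b_0)]=O(\zeta).$$

On $\{|t-S|\le1\}$ we have $v(t)\le Cv(S)$. On the complement, the integral of $v(t)$ is at most $\zeta$. So the same bound holds with weight $v(t)$. Since $X+b_0$ is affine in $\tilde t_j$ and $\sigma$ is injective, $\mathcal E'=O(\zeta)$. $\square$

### B.5 Proof of Proposition 2

**Case 1.** Let $\mathcal C$ be the convex set. Every boundary point is extreme, so no three are collinear. The support $\Gamma$ is uncountable.

Suppose $\nu_i=\nu'*\nu''$ with neither factor a point mass. One support is infinite and the other has at least two points. So $\partial\mathcal C$ has three chords given by the same nonzero vector, lying on three distinct parallel lines. The outer two span a parallelogram inside $\mathcal C$. Its slice by the middle line lies in the middle chord and has the same length, so they coincide. The endpoints of the middle chord are then not extreme, a contradiction.

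A convex curve is differentiable outside a countable set. At each point of differentiability, chord directions converge to the tangent. Each direction is tangent at no more than two points, which gives (C1).

For (C2), a finite nonzero limit point $b$ of $b_N$ would give $\Gamma+b\subset\Gamma$, and hence three collinear points. Suppose instead that $|b_N|\to\infty$ and $b_N/|b_N|\to e$. Then $e$ is a recession direction of $\mathcal C$.

Fix $p\in\Gamma$, and let $\mathbf n$ be a limit of outward unit normals at boundary points $p+b_N+o(1)$. Recession gives $\langle \mathbf n,e\rangle\le0$, and $p\in\mathcal C$ gives $\langle \mathbf n,e\rangle\ge0$. Moreover $\langle \mathbf n,p'-p\rangle\le0$ for all $p'\in\Gamma$. So every $p\in\Gamma$ maximizes or minimizes $\langle e^\perp,\cdot\rangle$ on $\Gamma$. Then $\Gamma$ has at most four points, a contradiction.

**Case 2.** If $t_i=X+Y$ with independent summands, Case 1 shows that the first two coordinates of one summand, say $Y$, are constant. Then $t_i$ is a function of $X$. So is $Y$, which is therefore constant.

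Condition (C1) is clear. In (C2), Case 1 shows that the first coordinate of $b_N$ tends to zero. Points of $\Gamma$ within $o(1)$ of $p+b_N$ then converge to $p$, so $b_N\to0$. $\square$

### B.6 Proof of Theorem 4

In the reference VAE, the code $z'$ is a draw from $P(z\mid x)$, independent of $(u,z)$ given $x$. Let $\pi(t)$ be the posterior of $u$ given $t$, and let $t'=T(z')$. Then

$$G_{\rm ref}+I(u;z\mid x)=\mathbb E\log\frac{P(u\mid x)}{\pi_u(t')}+\mathbb E\log\frac{\pi_u(t)}{P(u\mid x)}=\mathbb E\,\mathrm{KL}(\pi(t)\,\|\,\pi(t')).$$

This divergence is a Bregman divergence of $\log\sum_uw_ue^{\ell_u(t)}$, whose Hessian is $\operatorname{Cov}_{\pi(t)}\lambda(u)$. Let $\kappa$ bound the norm of this Hessian on the convex hull of the range of $T$. We may take $\kappa=\max_u|\lambda(u)-\lambda(0)|^2$. Since $\mathbb E|t-t'|^2=2\mathcal B$, every $\varepsilon$-optimal VAE has

$$\eta\le\kappa\mathcal B+\varepsilon .\tag{9}$$

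Theorem 1 or Theorem 3 gives the upper bounds. The lower bound holds because a blind code is a randomized function of $x$. $\square$

**Sharpness.** Let $x=z$, so that $\mathcal B=G_{\rm ref}=0$. Take an erasure channel $K'$ with small Bayes risk $\mathcal B'>0$. Use the true prior. As both encoder and decoder, use the kernel that applies $K'$ and then samples from its posterior. By data processing and the identity above, $G\le\kappa\mathcal B'$, whereas $\mathcal M\ge\mathcal B'$.

### B.7 Proof of Theorem 5

With $\eta_u$ as in Lemma 1, put $\zeta_i=\eta_0+\sum_a\eta_{(i,a)}$. Then $\sum_i\zeta_i\le2nk\eta$.

The likelihood ratios among the labels $0,(i,1),\dots,(i,k)$ involve only $t_i$. The proof of Lemma 1, restricted to these labels, gives a $C\zeta_i$-approximation of the *one-source* prior under $R_0$. Here and below, $C$ is independent of $n$ and $i$. The weight $v$ is bounded below. So B.4, applied with one source, gives an index $j(i)$ with

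$$\inf_{\psi\ \mathrm{affine}}\mathbb E_{R_0}L\big(t_i-\psi(\tilde t_{j(i)})\big)\le C\zeta_i .$$

Under $R_0$, the law of each pair $(t_i,t_{i'})$ is within squared Hellinger distance $\eta_0$ of $\nu_1\otimes\nu_1$. By (F3), there is $c_0>0$, independent of $n$, such that the indices $j(i)$ with $\zeta_i\le c_0$ are distinct. Assign unused latents to the other sources. Each of these has error at most $1\le\zeta_i/c_0$.

Passing from $R_0$ to $P_0$ by (F1) preserves the bound $C\zeta_i$. The encoder is blind, so the law of $(z,x,y)$ under $P$ has density $\sum_uw_ue^{\ell_u}\le C$ with respect to $P_0$. Projecting each $\psi$ onto a fixed ball gives

$$\mathcal M\le C\sum_i\zeta_i\le Cn\eta .$$

Finally, $\operatorname{Cov}_{\pi(t)}\lambda(u)\preceq\sum_u\pi_u(t)(\lambda(u)-\lambda(0))(\lambda(u)-\lambda(0))^\top$. This matrix is block diagonal with $k$ terms per block, and $\pi_u(t)\le C/n$ for $u\ne0$. So (9) holds with $\kappa=C/n$, which gives the upper bound. The lower bound is as in Theorem 4. $\square$

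### B.8 Proof of Corollary 1

It suffices to show that $\mathcal B=O(1/d)$. Let $\hat z$ minimize $|x-f(\cdot)|$ over a maximal $d^{-1/2}$-separated subset of the support, and let $z_0$ be the point of this set nearest to $z$.

For another point $z'$ of the set, put $b=f(z')-f(z_0)$. If $|z'-z_0|\ge4\sqrt{c_2/(c_1d)}$, then $|b|\ge4|f(z)-f(z_0)|$. In that case $\hat z=z'$ implies $\langle x-f(z),b\rangle\ge|b|^2/4$. By Hoeffding's inequality, this has conditional probability at most $\exp(-c_1d|z'-z_0|^2/8)$.

Summing over the separated set gives $\mathbb E|\hat z-z|^2=O(1/d)$. The claim follows because $T$ is Lipschitz. $\square$

## C REMARKS ON PREVIOUS WORK

### C.1 Exact identifiability

Reading $t$ off the log-likelihood ratios is the key step of Hyvärinen and Morioka (2016) and Khemakhem et al. (2020). Lemma 1 makes that step quantitative and removes the change of variables. Sorrenson et al. (2020) allow spare latents for exactly fitting invertible flows. Xi and Bloem-Reddy (2023) characterize the indeterminacies of injective generators.

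Unknown noise has been treated using dependence across observations (Hälvä et al., 2021), or three conditionally independent measurements with injective operators (Zheng et al., 2025). For binary data, Hyttinen et al. (2022) study linear mixing. Cui and Xu (2026) obtain identifiability up to rotation for generalized linear decoders as the number of outputs grows.

### C.2 Approximate identifiability

Lyu and Fu (2022) and Jiang (2026) give finite-sample analyses for invertible mixing. Buchholz and Schölkopf (2024) and Nelson et al. (2026) obtain approximate identifiability by controlling the distortion of the mixing or decoder. Nielsen et al. (2025) show that two classifiers can be close in KL divergence and have dissimilar representations. In their construction both models change and the classes become perfectly separated. This is consistent with our bounds, whose constants depend on a fixed true prior.

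### C.3 Sums of independent variables

Jendrej et al. (2015) and Rubinstein and Safra (2015) extend the Friedgut–Kalai–Naor theorem to general independent real summands whose sum has nearly constant absolute value. The device of reducing many summands to two groups, used in B.3, comes from that literature. Here the summands are vectors and the target is a curve.
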